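# THE BEST INDEX RULE FOR BANDITS WITH SEVERAL PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Gittins index theorem to semi-Markov bandits that are played $k$ at a time. We construct a new index, computed separately for each bandit, which always earns an explicit fraction $\rho_k$ of the optimal reward, and we prove that no index rule guarantees more. We have $\rho_1=1$, which is the classical theorem, and $\rho_k\ge 0.873$ for every $k$. In discrete time, priorities that may depend on the whole problem achieve a fraction $1-O(\sqrt{(\ln k)/k})$, uniformly in the bandits and the discount factor.

## I. INTRODUCTION

Gittins and Jones [GiJ74] proved that a single processor is allocated optimally among independent bandits by an index computed for each bandit alone. Tsitsiklis [Tsi94] gave a short proof for finite-state semi-Markov bandits, which is the model used here. With several processors the theorem fails. Pandelis and Teneketzis [PaT99] gave a sufficient condition for the Gittins rule to remain optimal. Glazebrook and Wilkinson [GlW00] constructed policies whose additive loss, for fixed bandits, vanishes with the discount rate. For finite-horizon Bayesian problems, constant-factor guarantees have been obtained from relaxations that involve all of the bandits [FaM11, GuM13]. Policies derived from relaxations are also asymptotically optimal, under suitable conditions, when the numbers of bandits and processors grow together and the other data are fixed [WeW90, BrS20, ZhF22]. These results do not determine how much an index rule can guarantee, or which index is best.

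This paper answers both questions for every number $k$ of processors. An optimal index is a ratio of reward to discounted time, like that of Gittins, except that a bandit is charged only for an initial portion of the time it uses. For $k=1$ the portion is infinite and we recover Theorems 2.1 and 2.2 of [Tsi94]. For every $k\ge2$ it is finite, and the guarantee is strictly better than that of the Gittins index. The proof uses the prevailing charges of Weber [Web92], which are the lower envelopes of Mandelbaum [Man86]. Indices with modified denominators appear, for a different purpose, in Nash [Nas80]. One of our extremal examples, in which short jobs delay long ones, follows a pattern familiar from list scheduling [KaK86].

Section 2 contains the model, the index theorem and its converse, and a bound for priorities that are not computed separately. Section 3 discusses the scope of these results.

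## II. THE MULTI-ARMED BANDIT MODEL

We are given $n$ independent bandits, each with a finite state space, and $k$ identical processors. A play of a bandit at state $x$ pays a random reward at its start, occupies one processor without interruption for a random time $T(x)\in(0,\infty)$, and leaves the bandit in a random new state. Given the past, the joint law of these three quantities depends only on $x$. A bandit uses at most one processor at a time, and it is frozen while it waits. We write $R(x)$ for the mean reward and assume that $0\le R(x)<\infty$. For one processor that never idles, the sign assumption is harmless, since a constant can be added to every reward rate.

We choose the unit of time so that the discount rate is 1. A problem is in *discrete time* if all plays have the same length $h>0$. The discount factor per period is then $e^{-h}$.

It is convenient to generate the outcomes of all plays in advance. For a given bandit, number the plays $m=0,1,\ldots$. Let $x_m$ be the state before play $m$, and let $u_m$ be the total length of the earlier plays. The *age* of a bandit is the processor time it has received, so play $m$ starts at age $u_m$. Since $\max_xE[e^{-T(x)}]<1$, we have $\sum_mE[e^{-u_m}]<\infty$, and $u_m\to\infty$ almost surely.

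A *policy* starts plays on the basis of what has been observed. It may randomize and may leave processors idle. Let $t_m\le\infty$ be the time at which play $m$ starts. Let $\mathcal F_m$ be generated by the outcomes of plays $0,\ldots,m-1$ of this bandit, all outcomes of the other bandits, and the randomization. Then $t_m$ is $\mathcal F_m$-measurable. Omitting the bandit's number $i$ from the summands, the reward of a policy $\pi$ is

$$J(\pi)=\sum_{i=1}^nE\Big[\sum_{m\ge0}e^{-t_m}R(x_m)\Big].$$

Let $J^*$ be its supremum, for the given initial states.

A *priority rule* gives each bandit a priority in $[-\infty,\infty]$, as a function of that bandit's own history. At time zero and whenever plays end, the free processors take the available bandits of highest priority. Ties go to the lower-numbered bandit. An *index rule* prescribes these priorities for all problems at once, as a deterministic function of $k$, $n$, and the statistics and history of the bandit concerned. It makes no use of the other bandits.

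Let $\rho_k$ be the largest $a\in(0,1]$ such that

$$1-z+a\xi z\ \ge\ a\big(a\xi+\eta(1-z^{1/\eta})\big),\qquad \xi=\frac jk,\quad\eta=1-\xi, \tag{2.1}$$

for all $j\in\{0,\ldots,k-1\}$ and $z\in[0,1]$. Our main result is as follows.

**Theorem 2.1:** For every $k$ there is an index rule $\pi$ such that $J(\pi)\ge\rho_kJ^*$ for all bandits and all initial states. Moreover, $\rho_1=1$, the constant $\rho_2=0.8736\ldots$ is the largest root of $4a^3+5a^2-12a+4$, and $\rho_k\ge0.873$ for every $k$.

**Proof:** Fix $L\in(0,\infty]$, to be chosen later. For a single bandit, let

$$b_m=e^{-u_m}R(x_m),\qquad c_m=\int_{u_m}^{u_{m+1}}e^{-v}\,1\{v<L\}\,dv.$$

For a bandit started at state $x$ and age $u$, define

$$\nu(x,u)=\sup_{\tau\ge1}\frac{E\big[\sum_{m<\tau}b_m\big]}{E\big[\sum_{m<\tau}c_m\big]}. \tag{2.2}$$

The supremum is over stopping times, which may be infinite. We set $0/0=0$ and $r/0=\infty$ for $r>0$. If $u<L$, the index is finite. If $u\ge L$, it is infinite when some reward can still be earned, and zero otherwise. Let $\pi_L$ be the index rule defined by $\nu$.

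Along the path of a bandit, starting from age zero, let

$$\nu_m=\nu(x_m,u_m),\qquad g_m=\min_{l\le m}\nu_l\le\nu_0<\infty.$$

The first lemma adapts the argument of [Web92] to the denominator in (2.2).

**Lemma 2.1:** Let $1\ge w_0\ge w_1\ge\cdots\ge0$, where $w_m$ is $\mathcal F_m$-measurable. Then

$$E\Big[\sum_mw_mb_m\Big]\le E\Big[\sum_mw_mg_mc_m\Big].$$

Equality holds if $w_m=w_{m-1}$ whenever $\nu_m>g_m$.

**Proof:** For $\lambda\ge0$ and a bandit started at $(x,u)$, let

$$\phi(x,u,\lambda)=\sup_{\tau\ge1}E\Big[\sum_{m<\tau}(b_m-\lambda c_m)\Big].$$

This function is continuous in $\lambda$, because $\sum_mc_m\le1$. It is nonnegative at $\lambda=0$, and it is positive exactly when $\lambda<\nu(x,u)$. It therefore vanishes at $\lambda=\nu(x,u)$ when that number is finite. The optimal stopping equation is

$$\phi(x_m,u_m,\lambda)=E\big[b_m-\lambda c_m+\phi(x_{m+1},u_{m+1},\lambda)^+\mid\mathcal F_m\big]. \tag{2.3}$$

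Let $Z_m=\phi(x_m,u_m,g_m)$. Then $Z_m\ge0$, and $Z_m=0$ when $\nu_m=g_m$. In particular, $Z_0=0$. We also have

$$\phi(x_{m+1},u_{m+1},g_m)^+=Z_{m+1}.$$

Indeed, if $\nu_{m+1}>g_m$ then $g_{m+1}=g_m$, and otherwise both sides vanish. Thus (2.3) gives

$$E[b_m-g_mc_m\mid\mathcal F_m]=Z_m-E[Z_{m+1}\mid\mathcal F_m].$$

Multiply by $w_m$, take expectations, and sum. Since $0\le E[Z_M]\le E[\sum_{m\ge M}b_m]\to0$, we obtain

$$E\Big[\sum_{m\ge0}w_m(b_m-g_mc_m)\Big]=-E\Big[\sum_{m\ge1}(w_{m-1}-w_m)Z_m\Big].$$

Both assertions follow. **q.e.d.**

We call $g_m$ the *charge* of a bandit that is making, or waiting for, its play $m$.

**Lemma 2.2:** Under $\pi_L$, the index of a waiting bandit equals its charge, and it is no larger than the charge of any bandit in play.

**Proof:** If $n\le k$, no bandit waits. Otherwise all processors are always busy. Let $\theta(t)$ be the largest index of a waiting bandit after the decisions at time $t$. If $f$ plays end at time $t$, at most $f$ available bandits have an index above $\theta(t-)$, and all of those are chosen. Hence $\theta$ is nonincreasing.

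Every play starts with an index at least the current value of $\theta$, and therefore at least every later value. So a bandit in play at time $t$ has charge at least $\theta(t)$. A waiting bandit has index at most $\theta(t)$, which is at most each of its earlier indices. Its index therefore equals its charge. **q.e.d.**

We next consider a deterministic problem. There are $n$ jobs, with lengths $p_i\in[0,\infty]$. Job $i$ is *unfinished* while its age is less than $p_i$, and work on it is *paid* while its age is less than $\min(p_i,L)$. The *payoff* of a schedule is $\int_0^\infty e^{-t}\,dP(t)$, where $P(t)$ is the paid work done by time $t$. A schedule is *greedy* if, whenever an unfinished job waits, all $k$ processors are working on unfinished jobs. A greedy schedule may thus do unpaid work while paid work waits.

**Lemma 2.3:** Let $a=\rho_k$ and $1-e^{-L}=a$. The payoff of any greedy schedule is at least $a$ times that of any other schedule.

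**Proof:** In the greedy schedule, let $\sigma\le\infty$ be the first time at which fewer than $k$ jobs are unfinished. Before $\sigma$, all processors work on unfinished jobs. After $\sigma$, no unfinished job waits. Since ages are at most $t$ at time $t$, all work before $\min(\sigma,L)$ is paid. If $\sigma\ge L$, the payoff is therefore at least $ka$, and no payoff exceeds $k$.

Suppose that $\sigma<L$, and let $z=e^{-\sigma}$. For each job unfinished at $\sigma$, let $q_i\in[0,L]$ be its remaining paid work. There are at most $k-1$ such jobs. The greedy payoff is

$$A(q)=k(1-z)+z\sum_i(1-e^{-q_i}). \tag{2.4}$$

By time $t$, any schedule does at most $\min(q_i,t)$ paid work on such a job beyond what the greedy schedule did by $\sigma$. It can do no additional paid work on the other jobs. Integration by parts bounds its payoff by

$$B(q)=\int_0^\infty e^{-t}\min\Big(kt,\ k\sigma+\sum_i\min(q_i,t)\Big)\,dt.$$

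If $k=1$, the sums are empty and $A=B$. For $k\ge2$, inequality (2.1) fails at $a=1$, so $L$ is finite. Keeping $\sigma$ fixed, we show that $A-aB\ge0$ for all choices of $q_i\in[0,L]$.

Fix every coordinate except $q_i$, and set

$$D(t)=kt-k\sigma-\sum_{l\ne i}\min(q_l,t).$$

Then $D(0)\le0$, and $D$ has slope at least 1. Apart from a term independent of $q_i$, the function $B$ equals $\int_0^\infty e^{-t}\min(D(t),t,q_i)\,dt$. Its derivative in $q_i$ is $\exp(-\max(q_i,D^{-1}(q_i)))$. Hence

$$\frac{\partial(A-aB)}{\partial q_i}=e^{-q_i}\Big(z-a\,e^{-(D^{-1}(q_i)-q_i)^+}\Big).$$

The expression in parentheses is nonincreasing in $q_i$. The minimum of $A-aB$ over this coordinate is therefore attained at $0$ or at $L$. Treating the coordinates in turn, we may assume that $j\le k-1$ of them equal $L$ and that the rest vanish. With $\xi,\eta$ as in (2.1),

$$\frac Ak=1-z+a\xi z,\qquad
\frac Bk=\begin{cases}a\xi+\eta(1-z^{1/\eta}),&\sigma\le\eta L,\\ 1-ze^{-\xi L},&\sigma\ge\eta L.\end{cases}$$

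In the first case, $A\ge aB$ is exactly (2.1). In the second case, $(A-aB)/k$ is affine in $z\in[0,e^{-\eta L}]$. It equals $1-a$ at the left endpoint, and it is nonnegative at the right endpoint by the first case. **q.e.d.**

We return to the bandits. For $\lambda>0$, let $p_i(\lambda)$ be the age at which the charge of bandit $i$ first becomes at most $\lambda$, or $\infty$ if it never does. These lengths depend on the outcomes but not on the policy. Let $Y_\pi(\lambda)$ be the payoff of the schedule produced by $\pi$, for jobs of lengths $p_i(\lambda)$.

Apply Lemma 2.1 with $w_m=e^{-(t_m-u_m)}$, which is nonincreasing in $m$. Writing $g_m=\int_0^\infty1\{g_m>\lambda\}\,d\lambda$, we get

$$J(\pi)\le E\Big[\int_0^\infty Y_\pi(\lambda)\,d\lambda\Big]. \tag{2.5}$$

By Lemma 2.2, a bandit with $\nu_m>g_m$ never waits under $\pi_L$. Thus (2.5) is an equality for $\pi_L$. The same lemma shows that the schedule of $\pi_L$ is greedy for every $\lambda$. Both facts hold for any $L$.

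Now take $L=-\ln(1-\rho_k)$. Lemma 2.3 gives $Y_{\pi_L}(\lambda)\ge\rho_kY_\pi(\lambda)$ for every outcome and every $\lambda$. Therefore $J(\pi_L)\ge\rho_kJ(\pi)$.

It remains to evaluate the constants. For $j=0$, inequality (2.1) always holds, so $\rho_1=1$. For $\xi>0$, its left side minus its right side is

$$(1-a)(1+a\xi)-(1-a\xi)z+a\eta z^{1/\eta},$$

which is convex in $z$. Put $b=1/a$. If $\xi\le b-1$, the minimum is at $z=1$ and equals $a(1-a)\xi\ge0$. Otherwise it is at $z=(b-\xi)^{\eta/\xi}$, and it is nonnegative exactly when

$$(1-a)(1+b/\xi)\ge(b-\xi)^{1/\xi}.$$

For $\xi=1/2$, this becomes $4a^3+5a^2-12a+4\le0$, which gives $\rho_2$.

Finally, let $a=0.873$. We must show that

$$f(\xi)=\xi\ln\big((1-a)(1+b/\xi)\big)-\ln(b-\xi)$$

is nonnegative on $[b-1,1]$. Its second derivative,

$$f''(\xi)=\frac1{(b-\xi)^2}-\frac{b^2}{\xi(\xi+b)^2},$$

is increasing. Substitution at $\xi=0.513$ gives $f>0.0014$, $|f'|<0.0003$ and $f''>0$. The tangent at that point shows that $f$ is positive on the subinterval where it is convex. On the remaining subinterval, $f$ is concave and positive at both ends, since $f(b-1)=(b-1)\ln(2-a)$. **Q.E.D.**

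In discrete time, with $k\ge2$, the index can be found from a finite-horizon stopping problem for one bandit.

**Index Algorithm:**

a) Set $L=-\ln(1-\rho_k)$. Compute the discounted reward $V(x)$ of playing the bandit forever from each state $x$. For $u\ge L$, set $\phi(x,u,\lambda)=e^{-u}V(x)$.

b) For a trial value of $\lambda$, evaluate (2.3) backwards through the $\lceil L/h\rceil$ ages below $L$. At each such age, $\phi(x,u,\lambda)$ is strictly decreasing in $\lambda$. Find its zero, which is $\nu(x,u)$, by bisection.

We now show that no other index can improve the guarantee.

**Theorem 2.2:** For every $k$, every index rule $\pi$, and every $\epsilon>0$, there is a deterministic discrete-time problem, with at most two states per bandit, for which $J(\pi)<(\rho_k+\epsilon)J^*$.

**Proof:** We may assume that $k\ge2$, so that $a=\rho_k<1$. By maximality of $a$ and compactness, (2.1) is an equality for some $j\ge1$ and some $z$. It is strict at $z=0$ and $z=1$, so $0<z<1$.

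For a large integer $M$, choose $h$ with $e^{-Mh}=z$, and let $n=2kM^2$. A *short* bandit pays $1-e^{-h}$ at its first play and nothing afterwards. A *long* bandit pays $a(1-e^{-h})$ at every play. We compare the initial indices that the rule gives to these two bandits.

Suppose first that the long bandit's index is at least as large. Take $kM^2$ bandits of each kind, numbering the long ones first. At the start of each of the first $M^2$ periods, at least $k$ long bandits are still unplayed. No short bandit is therefore played during those periods, and

$$J(\pi)\le k(a+z^M).$$

Playing a fresh short bandit on each processor in each period gives $J^*\ge k(1-z^M)$. The quotient of these bounds tends to $a$.

Suppose instead that the short bandit's index is larger. Take $kM$ short bandits and $j$ long ones, and let the remaining bandits pay nothing. By the end of the first period in which a long bandit is played, every short bandit has been played. No long bandit can therefore start before time $Mh$. The short bandits earn at most $k(1-z)$ in any schedule, so

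$$J(\pi)\le k(1-z+a\xi z).$$

Giving $j$ processors to the long bandits from the start, and the others to the short bandits, shows that

$$J^*\ge k\Big(a\xi+\eta\big(1-z^{\lfloor M/\eta\rfloor/M}\big)\Big).$$

The quotient again tends to $a$, by equality in (2.1). One of the two cases applies for every $M$. **Q.E.D.**

For $k\ge2$, the Gittins rule does not attain $\rho_k$. It prefers short bandits whenever the long ones have reward rate $r<1$. As $r\uparrow1$, the second example bounds its guarantee by

$$\frac{1-z+\xi z}{\xi+\eta(1-z^{1/\eta})}.$$

This is strictly less than $\rho_k$. Indeed, $(1-z+r\xi z)/(r\xi+\eta(1-z^{1/\eta}))$ equals $\rho_k$ at $r=\rho_k$, and it is strictly decreasing in $r$ because $z\eta(1-z^{1/\eta})<1-z$.

For even $k$, we have $\rho_k\le\rho_2$, so the loss does not disappear as $k$ grows. Our last result shows that, in discrete time, this persistent loss comes from computing the priorities separately. The proof uses planned play times as priorities, an idea from the rounding of time-indexed relaxations; see [Ma18].

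**Theorem 2.3:** There is an absolute constant $C$ with the following property. For every discrete-time problem with $k\ge2$ and given initial states, some priority rule $\pi$ satisfies

$$J(\pi)\ge\Big(1-C\sqrt{\frac{\ln k}{k}}\Big)J^*.$$

**Proof:** Let $\pi^*$ be an optimal policy of this finite discounted Markov decision problem. Let $\epsilon=(2+\sqrt{8k\ln k})/k$. By enlarging $C$, we may assume that $\epsilon<1$. Let $\delta$ be the smallest multiple of $h$ that is at least $1/k$, and put $H=k^2\delta$ and $S=k^3\delta$. The *delay* of play $m$ is $t_m-u_m$.

**Lemma 2.4:** Under $\pi^*$, plays with delay greater than $H$ contribute at most $e(H+1)e^{-H}J^*$.

**Proof:** Use the charges and job lengths corresponding to $L=\infty$. The contribution is at most $\sum_iE[\sum_mw_mb_m]$, where

$$w_m=\min\big(e^{-(t_m-u_m)},e^{-H}\big).$$

Apply Lemma 2.1 and decompose over $\lambda$, as in (2.5). Fix the outcomes and $\lambda$, and let $\mu=\sum_i(1-e^{-p_i(\lambda)})$. Since $w_m\le e^{-H}$, the integrand is at most $e^{-H}\mu$. Work at time $t$ has weight at most $\min(e^{-t},e^{-H})$, so the integrand is also at most $k(H+1)e^{-H}$. It is therefore at most $(H+1)e^{-H}\min(\mu,k)$.

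On the other hand, a greedy schedule has payoff at least $\min(\mu,k)/e$. If $\sigma\ge1$, its payoff is at least $k(1-1/e)$. If $\sigma<1$, then (2.4) gives a payoff of at least

$$e^{-1}\Big(k\sigma+\sum_i(1-e^{-q_i})\Big)\ge\mu/e.$$

The lemma follows from equality in (2.5) for $\pi_\infty$, and from $J(\pi_\infty)\le J^*$. **q.e.d.**

Give each bandit its own independent simulated copies of all the others. Running $\pi^*$ with these copies assigns a *planned time* $s_m$ to its play $m$. This time depends only on the simulation and on the bandit's earlier outcomes. The plans of different bandits are independent, and each bandit with its plan has the same law as under $\pi^*$.

Discard each bandit independently with probability $\epsilon$. Also discard every play with $s_m-u_m>H$. Give each retained play the *key* $\min(s_m,S)$, and give every other play the key $\infty$. Keys are nondecreasing along the path of each bandit. Our rule gives priority to the bandits whose next plays have the smallest keys.

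Let $W(t)$ be the total length of the retained plays with planned time less than $t$. Suppose that

$$W(t)\le(k-1)t,\qquad t=\delta,2\delta,\ldots,S. \tag{2.6}$$

We claim that every retained play starts at most $\delta-h$ after its planned time.

First consider a play with planned time $s<S$, and suppose that it is available but waits during the period starting at $t$. At least $k+1$ bandits have key at most $s$ in that period, and hence in all earlier periods. All work through time $t+h$ thus has key at most $s$. Applying (2.6) at the first multiple of $\delta$ greater than $s$, we obtain

$$k(t+h)<k(s+\delta).$$

All times are multiples of $h$, so $t+h\le s+\delta-h$. Since $s_{m+1}\ge s_m+h$, induction along each bandit's path proves the claim for these plays. In particular, they are all complete by time $S+\delta-h$.

A bandit with a retained play planned at or after $S$ has age at least $S-H$ at its first such play. It therefore contributes at least $S-H$ to $W(S)$. By (2.6), there are at most $(k-1)S/(S-H)=k$ such bandits. No available retained play waits from time $S+\delta-h$ onwards, and the same induction completes the claim.

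Fix a bandit $i$, and let $W_{-i}$ omit its contribution to $W$. For each $t$ in (2.6), the variable $W_{-i}(t)/t$ is a sum of independent variables in $[0,1]$. Its mean is at most

$$(1-\epsilon)k=k-2-\sqrt{8k\ln k}.$$

Bernstein's inequality states that such a sum, of mean $\mu$, exceeds $\mu+d$ with probability at most $\exp(-d^2/(2\mu+2d/3))$. Thus $W_{-i}(t)>(k-2)t$ has probability at most $k^{-4}$. With probability at least $1-1/k$, none of these $k^3$ events occurs. In that case (2.6) holds, since bandit $i$ contributes at most $t$.

This favorable event is independent of bandit $i$, its plan, and whether it is discarded. Since rewards are nonnegative and $\delta-h<1/k$, Lemma 2.4 shows that the expected reward is at least

$$(1-1/k)\,e^{-1/k}\,(1-\epsilon)\,\big(1-e(H+1)e^{-H}\big)J^*.$$

As $H\ge k$, this has the required form. Some fixed realization of the simulations and of the discarded bandits does at least as well as the average, and it defines a priority rule. **Q.E.D.**

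## III. DISCUSSION

With one processor, a long run of one bandit delays all other work. With several, it blocks only part of the capacity, and starting it late can leave the other processors with nothing useful to do. The index (2.2) corrects for this by favoring long runs. The two examples in Theorem 2.2 show the costs of favoring them too much and too little. For even $k$, the balance is reached when charging stops at an age of about $2.07/\beta$, where $\beta$ is the discount rate in the original units.

Our index depends on a bandit's age as well as its state when $k\ge2$. Theorem 2.2 shows that remembering more of its history cannot improve the guarantee. We have not determined whether the state alone suffices, and Theorem 2.2 does not cover randomized indices or indices that use calendar time. Theorem 2.3 is an existence result, and we make no claim about the cost of finding its priorities.
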